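# Universal Codes over Co-Trees: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the distributions $P$ on a finite co-tree for which $a\le b$ implies $P(a)\ge P(b)$. Petersen and Topsøe gave an exact description of the universal code for this model and a polynomial algorithm for finding it. This note derives both from one equation, which attaches a threshold to each node. Up to an additive constant, the optimal code length at a node is the least threshold at or above it. The proof is self-contained and also gives the linear bound for co-trees with uniform branching. In the unit-cost model of the original paper, the bound for a co-tree with $n$ nodes drops from $6n^3$ to $8n^2$ operations.

**Index terms**—Universal code, minimax redundancy, co-tree, isotone regression.

## I. INTRODUCTION

Throughout, $\Lambda$ is a finite *co-tree* with $n\ge1$ nodes, that is, an ordered set in which the nodes above any given node form a chain. Several maximal nodes are allowed. A non-maximal node $a$ has one immediate successor $a^+$. The set of immediate predecessors of $a$ is $a^-$. Put
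$$a^\downarrow=\{b: b\le a\},\qquad N(a)=|a^\downarrow|,\qquad \overline N(a)=N(a)\ln N(a).$$
The sections $a^\downarrow$ of incomparable nodes are disjoint. For a function $g$ and a set $A$ of nodes, write $g^\sigma(A)=\sum_{b\in A}g(b)$.

The *order model* $\mathcal P$ consists of the probability distributions $P$ on $\Lambda$ with $P(a)\ge P(b)$ whenever $a\le b$. It contains the uniform distribution $U_a$ on each $a^\downarrow$. Telescoping along the chain above a node shows that every $P\in\mathcal P$ is a convex combination
$$P=\sum_a w_aU_a,\qquad w_a=N(a)\bigl(P(a)-P(a^+)\bigr),\tag{1}$$
where $P(a^+)$ is read as $0$ for maximal $a$.

A *code* is a function $\kappa:\Lambda\to[0,\infty]$ with $\sum_a e^{-\kappa(a)}=1$. Its *redundancy* under $P$ is
$$D(P\|\kappa)=\sum_{a:\,P(a)>0}P(a)\bigl(\kappa(a)+\ln P(a)\bigr).$$
This is the Kullback–Leibler divergence of $P$ from $e^{-\kappa}$. It is convex in $P$ and non-negative, and it vanishes only when $P=e^{-\kappa}$. These are the only facts from information theory needed below.

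Put $R(\kappa)=\sup_{P\in\mathcal P}D(P\|\kappa)$ and $R_{\min}=\inf_\kappa R(\kappa)$. A code $\kappa^*$ attaining $R_{\min}$ is *universal*. Its existence and uniqueness will be proved. The *universal predictor* is $P^*=e^{-\kappa^*}$, and the *relativized universal code* is $\tilde\kappa^*=\kappa^*-R_{\min}$. The *spectrum* $\sigma(\Lambda)$ is the set of nodes with positive weight in the decomposition (1) of $P^*$.

Ryabko [3] determined $P^*$ for chains, and Petersen and Topsøe [1] treated all finite co-trees. Their main results are a formula for $\tilde\kappa^*$ and $\sigma(\Lambda)$, a polynomial algorithm, and a linear algorithm for uniform branching. These are Theorems 5.1, 6.1 and 7.1 in the manuscript version of [1], which is the version I follow. They are reproved here as Theorems 3.1, 4.1 and 5.1.

A connection with isotone regression is indicated in the abstract of the journal version of [1] and established by Topsøe [2]. I have seen only the abstract and keywords of [2], which refer to pool structures and the pool-adjacent-violators algorithm, so I cannot compare proofs with it in detail. Pooling algorithms on trees are due to Thompson [4] and to Pardalos and Xue [5]. Isotone regression and related problems can also be solved by dynamic programming [6]–[9], where one computes a threshold at each node on the way up and clips on the way down. The thresholds used here come from that method (see especially [8, Algorithm 2]). The relativization, the Kuhn–Tucker argument in Section II and the algorithms are taken from [1].

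The contribution of this note is the shorter argument. When the thresholds are defined by (2) below, their definition already supplies the optimality conditions for the code. Splitting the same sum in two (Lemma 3.1) then gives the combinatorial formula and the correctness of the algorithm. This replaces the transitivity identities of [1], the four structural propositions that follow from them, and the combinatorics of $\Gamma$-diagrams. No reduction to a regression problem and no theorem on pooling is needed.

## II. THRESHOLDS AND THE UNIVERSAL CODE

Define the *thresholds* $\lambda(a)$ by the equations
$$\boxed{\ \sum_{b\le a}\ \min_{b\le c\le a}\lambda(c)=\overline N(a)\qquad(a\in\Lambda).\ }\tag{2}$$
They have exactly one solution, found from the bottom up. Indeed, once $\lambda$ is known strictly below $a$, the left side of (2), as a function of $x=\lambda(a)$, is
$$f_a(x)=\sum_{b\le a}\min\bigl(\{x\}\cup\{\lambda(c):b\le c<a\}\bigr).\tag{3}$$
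The term $b=a$ equals $x$, and the other terms are continuous and non-decreasing. Hence $f_a$ is a strictly increasing bijection of $\mathbb R$. At minimal nodes, $\lambda=0$.

Put
$$\phi(a)=\min_{c\ge a}\lambda(c),\qquad Z=\sum_a e^{-\phi(a)},$$
and call $a$ a *record* if $\phi(a)=\lambda(a)$. Maximal nodes are records, and $\phi(a)=\phi(a^+)$ whenever $a$ is not a record.

**Proposition 2.1:** The unique universal code is $\kappa^*=\phi+\ln Z$, and $R_{\min}=\ln Z$. Thus $\tilde\kappa^*=\phi$.

*Proof:* Define $\kappa^*=\phi+\ln Z$ and $P^*=e^{-\kappa^*}$. For $b\le a$ we have $\phi(b)\le\min_{b\le c\le a}\lambda(c)$, with equality if $a$ is a record. Summing over $b$ and using (2) gives
$$D(U_a\|\kappa^*)=\ln Z+\frac{\phi^\sigma(a^\downarrow)-\overline N(a)}{N(a)}\le\ln Z,$$
with equality at records. By (1) and convexity, $R(\kappa^*)\le\ln Z$.

Since $\phi$ is non-decreasing, $P^*\in\mathcal P$. Its weights $w_a$ in (1) vanish outside the records. Therefore every code $\kappa$ satisfies
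$$
\begin{aligned}
R(\kappa)&\ge\sum_a w_aD(U_a\|\kappa)\\
&=\sum_a w_aD(U_a\|\kappa^*)+\sum_bP^*(b)\bigl(\kappa(b)-\kappa^*(b)\bigr)\\
&=\ln Z+D(P^*\|\kappa),
\end{aligned}
$$
where $0\cdot\infty=0$. The last term is positive unless $\kappa=\kappa^*$. ∎

For example, let the top node $a_0$ have a single immediate predecessor $a_1$, with two minimal nodes below $a_1$. Then $\lambda(a_1)=\ln27$, and $x=\lambda(a_0)$ solves $x+\min(x,\ln27)+2\min(x,0)=\ln256$. Thus $\phi(a_0)=\phi(a_1)=\ln16$ and $R_{\min}=\ln\frac{17}8$.

## III. BRACKETS AND THE CEILING HIERARCHY

To recover the formula of [1], we need its terminology. A *blocking set* for $a$ is a downward closed subset $B$ of $a^\downarrow\setminus\{a\}$ containing every minimal node strictly below $a$. Its *ceiling* $T$ is its set of maximal nodes, and its *exterior* is $S=a^\downarrow\setminus B$. The section $a^\downarrow$ is the disjoint union of $S$ and the sets $t^\downarrow$, $t\in T$. The *bracket* is
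$$[a,B]=\frac{\overline N(a)-\overline N^\sigma(T)}{|S|},\qquad |S|=N(a)-N^\sigma(T),\tag{4}$$
and $[a]_{\max}$ is its maximum over the blocking sets for $a$.

**Lemma 3.1:** For every blocking set $B$ for $a$ and every real $x$,
$$f_a(x)-\overline N(a)\le|S|\,\bigl(x-[a,B]\bigr).$$
Equality holds if and only if
$$\lambda\le x\ \text{ on }T\qquad\text{and}\qquad\lambda\ge x\ \text{ on }S\setminus\{a\}.\tag{5}$$

*Proof:* In (3), bound the term of $b\in S$ by $x$, and bound the term of $b\le t\in T$ by $\min_{b\le c\le t}\lambda(c)$. By (2), applied at each $t$, these bounds add up to $|S|x+\overline N^\sigma(T)$. This proves the inequality.

Equality in the terms with $b\in T\cup S$ forces (5). Conversely, (5) makes every bound exact, because a node strictly between $a$ and a member of $T\cup S$ belongs to $S\setminus\{a\}$. ∎

**Proposition 3.1:** For every node $a$, we have $[a]_{\max}=\lambda(a)\ge0$. There is a largest blocking set attaining this maximum, namely
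$$B^*(a)=\bigcup\{t^\downarrow: t<a,\ \lambda(t)\le\lambda(a)\}.\tag{6}$$

*Proof:* At $x=\lambda(a)$, the lemma says that $[a,B]\le\lambda(a)$, with equality exactly when (5) holds. The choice $T=a^-$ shows that $\lambda(a)\ge0$, since
$$\overline N^\sigma(a^-)\le N^\sigma(a^-)\ln N(a)\le\overline N(a).$$
Minimal nodes have threshold $0$, so the set (6) is blocking. It satisfies (5), and it contains the ceiling of every blocking set satisfying (5). ∎

Let $T^*(a)$ and $S^*(a)$ be the ceiling and exterior of $B^*(a)$. The *ceiling hierarchy* starts with the set $T_0^*$ of maximal nodes of $\Lambda$ and continues by $T^*_{i+1}=\bigcup_{t\in T_i^*}T^*(t)$. Its union is denoted by $\overline\sigma(\Lambda)$.

**Theorem 3.1 (Petersen–Topsøe):** Let $\Lambda$ be a finite co-tree. Each node $a$ lies in $S^*(u)$ for exactly one $u\in\overline\sigma(\Lambda)$, denoted by $\operatorname{pr}(a)$. Each non-maximal $t\in\overline\sigma(\Lambda)$ lies in $T^*(u)$ for exactly one $u\in\overline\sigma(\Lambda)$, denoted by $\mu(t)$. Moreover,
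$$\tilde\kappa^*(a)=[\operatorname{pr}(a)]_{\max}\qquad(a\in\Lambda),\tag{7}$$
$$\sigma(\Lambda)=T_0^*\cup\bigl\{t\in\overline\sigma(\Lambda)\setminus T_0^*:[t]_{\max}<[\mu(t)]_{\max}\bigr\}.\tag{8}$$

*Proof:* Descend from a record $u$ along any path to a minimal node. The next record is the first node after $u$ with threshold at most $\lambda(u)$. By (6), this is where the path meets $T^*(u)$, and the earlier nodes are exactly those in $S^*(u)$. Hence $T_i^*$ consists of the records with exactly $i$ records strictly above them, and $\overline\sigma(\Lambda)$ is the set of all records. It also follows that $\operatorname{pr}(a)$ is the lowest record at or above $a$, and that $\mu(t)=\operatorname{pr}(t^+)$.

During a descent, $\phi$ can change only on arrival at a record. Thus $\phi(a)=\lambda(\operatorname{pr}(a))$, which is (7) by Propositions 2.1 and 3.1.

By (1), the spectrum consists of the maximal nodes and the nodes $t$ with $\phi(t)<\phi(t^+)$. The latter are the non-maximal records with $\lambda(t)<\lambda(\mu(t))$. This is (8). ∎

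## IV. THE ALGORITHM

As in [1], the lists $a^-$, an ordering of the nodes from the bottom up, and the numbers $N(a)$ and $\overline N(a)$ are regarded as given. A *basic operation* is an exact arithmetic operation, a comparison, or an insertion or deletion in a list.

For minimal $a$, set $\lambda(a)=0$ and $T^*(a)=\emptyset$. For the other nodes, taken from the bottom up, call the central subroutine of [1], with each blocking set stored through its ceiling:

1. Set $T:=a^-$.
2. Compute the bracket $\alpha$ from $T$ by (4). Choose $b\in T$ with the largest threshold, and put $\beta:=\lambda(b)$.
3. If $\alpha\ge\beta$, return $\alpha$ and $T$. Otherwise *open* $b$, that is, set $T:=(T\setminus\{b\})\cup T^*(b)$, and go to step 2.

Finally, compute $\phi(a)=\min\{\lambda(a),\phi(a^+)\}$ from the top down, starting with $\phi=\lambda$ at the maximal nodes. By the proof of Theorem 3.1, this pass also gives the spectrum and, on counting records, the ceiling hierarchy.

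**Proposition 4.1:** The call for $a$ returns $\lambda(a)$ and $T^*(a)$. During the whole algorithm each node is opened at most once, and records are never opened.

*Proof:* We maintain the following invariant at step 2. The set $T$ is the ceiling of a blocking set $B$ for $a$, and
$$\lambda(s)\ge\beta\quad\text{and}\quad\lambda(s)>\lambda(a)\qquad\text{for all }s\in S\setminus\{a\}.\tag{9}$$
It holds initially because $S=\{a\}$. Whenever it holds, Lemma 3.1 is an equality at $x=\beta$, so
$$f_a(\beta)-f_a(\lambda(a))=|S|(\beta-\alpha).$$
As $f_a$ is strictly increasing, $b$ is opened if and only if $\beta>\lambda(a)$.

Suppose $b$ is opened. Then $\lambda(b)>0$, so $b$ is not minimal, and the new $T$ is the ceiling of the blocking set $(B\setminus b^\downarrow)\cup B^*(b)$. The exterior gains $S^*(b)$, on which $\lambda\ge\beta>\lambda(a)$. The ceiling gains $T^*(b)$, on which $\lambda\le\beta$. Thus $\beta$ does not increase, and (9) persists.

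The exterior grows at each opening, so the call ends. At that point $\lambda\le\beta\le\lambda(a)$ on $T$, while $\lambda>\lambda(a)$ on $S\setminus\{a\}$. By (6), $B=B^*(a)$, and hence $\alpha=\lambda(a)$.

If $b$ is opened in the call for $a$, then $\lambda(a)<\lambda(b)$, so $b$ is not a record. By (9), $a$ is the first node above $b$ with a smaller threshold than $b$. Hence only one call can open $b$, and in that call $b$ moves permanently into the exterior. ∎

**Theorem 4.1:** For a finite co-tree with $n$ nodes, the algorithm determines the ceiling hierarchy, the spectrum and $\tilde\kappa^*$ exactly, using at most $8n^2$ basic operations. The universal objects are then given by
$$R_{\min}=\ln\sum_a e^{-\tilde\kappa^*(a)},\qquad\kappa^*=\tilde\kappa^*+R_{\min},\qquad P^*=e^{-\kappa^*}.$$

*Proof:* Only the count remains. There are at most $n-1$ calls and $n-1$ openings, hence at most $2(n-1)$ passes through step 2. Each pass takes at most $n$ operations to prepare the list $T$, and $3|T|+1\le3n$ operations for the bracket, the choice of $b$ and the test. The final pass takes at most $3n$. The total is at most $8n(n-1)+3n\le8n^2$. ∎

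This implies the bound $6n^3$ of [1], the case $n=1$ being trivial. No claim is made to the fastest implementation: for isotone regression on trees, mergeable heaps give $O(n\log n)$ time [5].

## V. UNIFORM BRANCHING

Suppose $\Lambda$ has levels $0,\dots,h$ with $h\ge1$. Level $0$ is a single maximal node, and each node in level $\nu-1$ has $k_\nu\ge1$ immediate predecessors. Level $\nu$ then has $K_\nu$ nodes, each with a section of size $N_\nu$, where
$$K_0=1,\quad K_\nu=k_\nu K_{\nu-1},\qquad N_h=1,\quad N_{\nu-1}=1+k_\nu N_\nu.$$

By (2), all nodes in level $\nu$ have the same threshold $\lambda_\nu$. By (6), if $a$ is in level $\nu<h$, then $T^*(a)$ consists of the nodes below $a$ in a single level $\tau_\nu$. With $\overline N_\nu=N_\nu\ln N_\nu$, the bracket of $a$ for the ceiling in level $j>\nu$ is
$$[\nu,j]=\frac{K_\nu\overline N_\nu-K_j\overline N_j}{K_\nu N_\nu-K_jN_j}.$$

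The proof of Proposition 4.1 is unchanged if step 3 opens all nodes of $T$ with threshold $\beta$ at once. The algorithm therefore takes the following form.

1. Tabulate $K_\nu$, $N_\nu$, $K_\nu N_\nu$ and $K_\nu\overline N_\nu$, and set $\lambda_h:=0$.
2. For $\nu=h-1,\dots,0$, start with $j:=\nu+1$ and replace $j$ by $\tau_j$ as long as $[\nu,j]<\lambda_j$. Then set $\tau_\nu:=j$ and $\lambda_\nu:=[\nu,j]$.
3. Starting from $\nu_0=0$, put $\nu_{i+1}=\tau_{\nu_i}$ until $\nu_\gamma=h$. Output the pairs $(\nu_i,\lambda_{\nu_i})$.

By Theorem 3.1, the levels $\nu_i$ form the ceiling hierarchy. The function $\tilde\kappa^*$ equals $\lambda_{\nu_i}$ on the levels $\nu_i\le\nu<\nu_{i+1}$ and vanishes on level $h$. Following [1], count one *step* for each table entry, bracket, test or output pair.

**Theorem 5.1:** For a co-tree of height $h\ge1$ with uniform branching, the algorithm finds the levels of the ceiling hierarchy and their maximal brackets with at most $2h-\gamma<2h$ tests and at most $8h$ steps.

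*Proof:* Each of the $h$ calls ends with one test, and every other test opens a level. By the argument of Proposition 4.1, only the $h-\gamma$ levels without records can be opened, each at most once. This gives at most $2h-\gamma$ tests, each needing one bracket.

The table takes $4h$ steps, since the entries $K_0=N_h=1$, $K_hN_h=K_h$ and $K_h\overline N_h=0$ need no calculation. As $\gamma\ge1$, the total is at most $4h+2(2h-\gamma)+(\gamma+1)\le8h$. ∎

## VI. A REMARK ON TIES

The manuscript version of [1] asks whether $\overline\sigma(\Lambda)=\sigma(\Lambda)$ always holds, and whether the blocking set with maximal bracket is always unique. Equation (2) gives a quick counterexample to both statements.

Call a node together with $k-1$ minimal nodes immediately below it a *star* of size $k$. Its top has threshold $k\ln k$. Place stars of sizes $16,8,4,1,1,1$ below a new node $a$, and let $b$ be the top of the largest star. Then $N(a)=32$ and
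$$f_a(64\ln2)=(64+64+24+8)\ln2=32\ln32.$$
Thus $\lambda(a)=\lambda(b)=64\ln2$. The node $b$ is a record, so it lies in $\overline\sigma(\Lambda)$, but by (8) it is not in $\sigma(\Lambda)$. Both $a^\downarrow\setminus\{a\}$ and $a^\downarrow\setminus\{a,b\}$ have the maximal bracket $64\ln2$.

In this example $\phi^\sigma(b^\downarrow)=\overline N(b)$. Hence the strict inequality stated for nodes outside the spectrum in Proposition 3.3 of that version can fail. The main theorems are unaffected, and all proofs above allow ties.
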